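# A Sharp Integral Test for Local Convergence of Inexact Broyden, PSB and Sparse Secant Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton's method converges locally to a nonsingular zero of any continuously differentiable map. The local theory of least change secant methods assumes more, namely a Hölder or Dini condition on the modulus of continuity $\omega$ of the Jacobian. We determine how much is needed. Suppose that the relative residual of each linear system is at most $\theta(\|F(x_k)\|)$, where $\theta$ is nondecreasing and $\sup\theta<1$. Fixed scale and iteratively rescaled least change methods with unit steps converge locally, and superlinearly if the relative residuals tend to zero, provided that

$$\int_0^1\frac{\omega(\delta)^2}{\log\big(1/\max\{\omega(\delta),\theta(\delta)\}\big)}\,\frac{d\delta}{\delta}<\infty .$$

For the Frobenius norm update on any nondiagonal sparsity pattern containing the diagonal, symmetric or not, this condition is also necessary for local convergence on all maps with modulus $O(\omega)$. In particular, Broyden's method with exact steps can produce unbounded iterates for a $C^1$ diffeomorphism of the plane, from data arbitrarily close to the solution and its Jacobian.

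## 1. Introduction

We study the equation

$$F(x)=0,\qquad F:\mathbf R^n\to\mathbf R^n. \tag{1.1}$$

Let $|\cdot|$ be the Euclidean norm and $\mathbf A$ a subspace of $\mathbf R^{n\times n}$. Let $\omega:(0,\infty)\to(0,\frac12]$ be nondecreasing with $\omega(0+)=0$, and put $\omega(0)=0$. The assumptions on $F$ are:

A.1: $F(x^*)=0$;

A.2: $F$ is continuously differentiable in a ball $\Omega$ about $x^*$, and $F'(x)\in\mathbf A$ there;

A.3: $J=F'(x^*)$ is nonsingular;

A.4: for some $L$, $\|F'(x)-J\|_F\le L\,\omega(|x-x^*|)$ in $\Omega$.

Let $\|\cdot\|$ be any norm on $\mathbf R^n$. A *forcing function* is a nondecreasing function $\theta:(0,\infty)\to[0,\bar\theta]$ with $\bar\theta<1$. A *run* is a finite or infinite sequence generated as follows.

> Given $x_0$ and $B_0$
>
> FOR $k=0,1,\dots$ WHILE $F(x_k)\ne0$ DO
>
> Choose any $s_k$ whose residual $r_k=B_ks_k+F(x_k)$ satisfies
> $$\theta_k\equiv\|r_k\|/\|F(x_k)\|\le\theta(\|F(x_k)\|) \tag{1.2}$$
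> Put $x_{k+1}=x_k+s_k$ and $y_k=F(x_{k+1})-F(x_k)$
>
> Let $B_{k+1}$ minimize $\|B-B_k\|_{(k)}$ over $\{B\in\mathbf A: Bs_k=y_k\}$.

The run is *exact* if every $r_k=0$. The norms $\|\cdot\|_{(k)}$ come from inner products. We require that, for a fixed inner product $\langle\cdot,\cdot\rangle_\circ$ and for iterates near $x^*$,

$$|\langle M,N\rangle_{(k)}-\langle M,N\rangle_\circ|\le L\omega_k\|M\|_\circ\|N\|_\circ,\qquad \omega_k=\omega(\max\{|x_k-x^*|,|x_{k+1}-x^*|\}). \tag{1.3}$$

The Frobenius norm gives Broyden's update [2], the PSB update [11], and the sparse updates of Schubert [12] and Toint [13]. When $F$ is a gradient and $J$ is positive definite, (1.3) also holds, with a larger $L$, for the iteratively rescaled norms $\|W_k^{-1/2}MW_k^{-1/2}\|_F$. Here $W_k$ is either $F'(x_{k+1})$ or

$$J_k=\int_0^1F'(x_k+\tau s_k)\,d\tau .$$

The choice $W_k=J_k$ on the space of symmetric matrices is the DFP update.

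The inexact Newton method needs no restriction on $\omega$ [6]. For secant methods, Broyden, Dennis and Moré [3] and Dennis and Walker [7] assumed Hölder continuity. Eisenstat and Steihaug [8] allowed inexact steps and assumed only the Dini condition $\int_0^1\omega(\delta)\,d\delta/\delta<\infty$. Recently An [1], using the potential of Byrd and Nocedal [4], showed that the square-Dini condition $\int_0^1\omega(\delta)^2d\delta/\delta<\infty$ suffices for a BFGS-corrected difference-of-convex iteration with a line search. These conditions are all sufficient ones.

We ask whether the methods of [8] need any condition on $\omega$ at all, and whether the answer depends on the accuracy of the linear solves. Both answers are yes. Put

$$\mu=\max\{\omega,\theta\},\qquad \mathcal I(\varepsilon)=\int_0^\varepsilon\frac{\omega(\delta)^2}{\log(1/\mu(\delta))}\,\frac{d\delta}{\delta}.$$

The deciding condition is

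$$\mathcal I(1)<\infty. \tag{1.4}$$

For constant $\theta>0$ this is the square-Dini condition. For exact steps it is the strictly weaker condition

$$\int_0^1\frac{\omega(\delta)^2}{\log(1/\omega(\delta))}\,\frac{d\delta}{\delta}<\infty. \tag{1.5}$$

The integral has a simple meaning. One update increases the squared matrix error by at most $O(\omega^2)$. An increase is possible only if the old matrix almost satisfies the new secant equation, and such a step reduces the error in $x$ by a factor $\theta+O(\omega)$. The measure $d\delta/(\delta\log(1/\mu))$ counts these steps.

Section 2 proves that (1.4) is sufficient for all the updates above. Section 3 constructs runs in which the matrix drifts by a prescribed amount when (1.4) fails. Section 4 deduces that (1.4) is necessary for the Frobenius norm updates on nondiagonal patterns. Section 5 gives an unbounded run of Broyden's method, and Section 6 proves necessity for one of the rescaled updates when $\theta\ge\omega$.

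## 2. Local convergence

We begin with two lemmas. Put $\bar\mu=\max\{\frac12,\bar\theta\}$.

**Lemma 2.1:** Let $\delta_0,\delta_1,\dots$ be a finite or infinite sequence of positive numbers with $\delta_{j+1}\le\mu(\delta_j)^{1/2}\delta_j$. Then

$$\sum_j\omega(\delta_j)^2\le4\,\mathcal I(\delta_0)+\frac{\omega(\delta_0)}{1-\bar\mu}\equiv S(\delta_0).$$

**Proof:** Write $\mu_j=\mu(\delta_j)$. If $\mu_{j+1}\ge\mu_j^2$, then by monotonicity

$$\int_{\delta_{j+1}}^{\delta_j}\frac{\omega^2}{\log(1/\mu)}\frac{d\delta}\delta\ \ge\ \omega(\delta_{j+1})^2\,\frac{\frac12\log(1/\mu_j)}{\log(1/\mu_{j+1})}\ \ge\ \tfrac14\,\omega(\delta_{j+1})^2 .$$

These terms contribute at most $4\mathcal I(\delta_0)$. For every other $j$ we have $\mu_{j+1}\le\bar\mu\mu_j$, so $\mu_0$ and the remaining $\mu_{j+1}$ have sum at most $1/(1-\bar\mu)$. Now use $\omega(\delta_i)^2\le\omega(\delta_0)\mu_i$.

Q.E.D.

Let $E_k=B_k-J$ and $D_k=B_{k+1}-B_k$. The next lemma rests on the usual orthogonality property of least change updates; compare [8, Lemma 4.1].

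**Lemma 2.2:** There is a constant $C_1$ such that, if $x_k$ and $x_{k+1}$ are close enough to $x^*$ and $\|E_k\|_\circ\le1$, then

$$\|E_{k+1}\|_\circ^2\le\|E_k\|_\circ^2-\|D_k\|_\circ^2+C_1\omega_k\|D_k\|_\circ .$$

**Proof:** We have $J_k\in\mathbf A$, $J_ks_k=y_k$ and $\|J_k-J\|_F\le L\omega_k$. Thus $B_{k+1}$ is the orthogonal projection of $B_k$ onto an affine space containing $J_k$, and

$$\langle D_k,B_{k+1}-J_k\rangle_{(k)}=0,\qquad\|B_{k+1}-J_k\|_{(k)}\le\|B_k-J_k\|_{(k)} .$$

When $L\omega_k\le\frac12$, the second relation and (1.3) bound $\|B_{k+1}-J_k\|_\circ$ by a constant. The first relation and (1.3) then give

$$\langle D_k,E_{k+1}\rangle_\circ=\langle D_k,B_{k+1}-J_k\rangle_\circ+\langle D_k,J_k-J\rangle_\circ\le\tfrac12C_1\omega_k\|D_k\|_\circ .$$

Finally, $\|E_{k+1}\|_\circ^2=\|E_k\|_\circ^2-\|D_k\|_\circ^2+2\langle D_k,E_{k+1}\rangle_\circ$.

Q.E.D.

As in [6, 8], let $\|x\|_*=\|Jx\|$.

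**Theorem 2.3:** Assume A.1–A.4, (1.3) and (1.4), and let $\bar\theta<t<1$. There is an $\varepsilon>0$ such that, in every run with $|x_0-x^*|\le\varepsilon$ and $\|B_0-J\|_F\le\varepsilon$, the matrices $B_k$ and $B_k^{-1}$ exist and are bounded, and

$$\|x_{k+1}-x^*\|_*\le t\,\|x_k-x^*\|_*,\qquad\sum_k\|B_{k+1}-B_k\|_F^2<\infty .$$

If the run is infinite and $\theta_k\to0$, the convergence is Q-superlinear.

**Proof:** Take $x^*=0$. Choose $\gamma_0$ so that $|x|\le\gamma_0\|x\|_*$ for all $x$, and $\|F(x)\|\le\gamma_0\|x\|_*$ near $0$. Put $\delta_k=\gamma_0\|x_k\|_*$. Then $\theta_k\le\theta(\delta_k)$ whenever $\delta_k$ is small.

Suppose that $\|E_k\|_\circ\le\rho$ and $\delta_k\le\bar\delta$, where $\rho\le1$ and $\bar\delta$ are small. Then $B_k^{-1}$ exists and is uniformly bounded, so $|s_k|\le C\delta_k$. From

$$Jx_{k+1}=r_k+(Jx_k-F(x_k))-E_ks_k$$

and A.4 we obtain

$$\delta_{k+1}\le\Big(\theta_k+C\omega(\delta_k)+C\frac{|E_ks_k|}{|s_k|}\Big)\delta_k. \tag{2.1}$$

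Fix $\rho$ and $\bar\delta$ so small that this implies $\delta_{k+1}\le t\delta_k$ and Lemma 2.2 applies. Then $\omega_k\le\omega(\delta_k)$. Since $E_ks_k=(J_k-J)s_k-D_ks_k$, we also have

$$\delta_{k+1}\le\big(\theta_k+C\omega(\delta_k)+C\|D_k\|_\circ\big)\delta_k. \tag{2.2}$$

Call $k$ *critical* if $\|D_k\|_\circ\le2C_1\omega(\delta_k)$. By Lemma 2.2,

$$\|E_{k+1}\|_\circ^2+\tfrac12\|D_k\|_\circ^2-\|E_k\|_\circ^2\le\begin{cases}\frac12C_1^2\,\omega(\delta_k)^2&\text{if $k$ is critical,}\\ 0&\text{otherwise.}\end{cases} \tag{2.3}$$

For critical $k$, (2.2) gives

$$\frac{\delta_{k+1}}{\delta_k}\le\theta(\delta_k)+C_2\omega(\delta_k)\le\mu(\delta_k)^{1/2}\big(\bar\theta^{1/2}+C_2\omega(\bar\delta)^{1/2}\big)\le\mu(\delta_k)^{1/2},$$

after a further decrease of $\bar\delta$.

Suppose that the bounds $\|E_i\|_\circ\le\rho$ and $\delta_i\le\bar\delta$ hold for all $i\le k$. Apply Lemma 2.1 to the $\delta_i$ with critical index, and sum (2.3). This yields

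$$\|E_{k+1}\|_\circ^2+\tfrac12\sum_{i\le k}\|D_i\|_\circ^2\le\|E_0\|_\circ^2+\tfrac12C_1^2S(\delta_0).$$

By (1.4), $S(\delta)\to0$ as $\delta\to0$. For small $\varepsilon$ the right side is therefore at most $\rho^2$, and both bounds hold for all $k$ by induction. In an infinite run $D_k\to0$, so the last assertion follows from (2.2).

Q.E.D.

The Dini condition implies (1.4) for every forcing function, so Theorem 2.3 extends Theorems 4.4 and 5.6 of [8].

The bounded deterioration inequality used in [8] cannot by itself give such an extension. To see this, let $\omega$ be continuous and not Dini, and let $F(x)=x+\int_0^x\omega(|\tau|)\,d\tau$ on $\mathbf R$. The rule $B_{k+1}=B_k-\omega(|x_k|)$ is of bounded deterioration. Take exact steps from $B_0=1-\varepsilon$ and $x_0\neq 0$. While $B_k>0$ we have $|x_{k+1}|\ge(1/B_k-1)|x_k|\ge\varepsilon|x_k|$. Since $\sum_k\omega(\varepsilon^k|x_0|)=\infty$, some $B_k$ lies in $(0,\frac12]$, and at that step the error does not decrease.

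## 3. Runs with a drifting matrix

In this section (1.4) fails, $n=2$, and the updates use the Frobenius norm. We first prescribe the pairs $(s_k,y_k)$ and then fit a function to them. This is a standard way to build quasi-Newton examples [5], and interpolation by bumps with disjoint supports is used, for example, in [9, 10].

Let $J$ be $I$ or $\operatorname{diag}(1,2)$, and put

$$e=(1,1)^T,\qquad p=(1,-1)^T,\qquad q=Je,\qquad u(\varphi)=e+\varphi p\quad(|\varphi|\le\tfrac12).$$

Choose $\gamma\ge1$ with $|z|/\gamma\le\|z\|\le\gamma|z|$ for all $z$. Put $\hat\omega(\delta)=\omega(\delta/(4\gamma))$ and $\hat\theta(\delta)=\theta(\delta/(4\gamma))$. Passing to $(\hat\omega,\hat\theta)$ does not affect (1.4) or (1.5).

A *chain* consists of pairs $(s_k,y_k)$ with $s_k\ne0$, $0\le k<N$, and a terminal vector $f_N$. Starting from $B_0=J$, the pairs determine matrices $B_k$. For $k<N$ put

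$$f_k=-B_ks_k,\qquad d_k=y_k-Js_k,\qquad\ell_k=f_k+y_k-f_{k+1},$$

and for $k\le N$ put

$$g_k=-\sum_{j\ge k}d_j,\qquad r_k=-\sum_{j\ge k}\ell_j,\qquad x_k=J^{-1}(f_k+r_k-g_k). \tag{3.1}$$

Then $x_{k+1}-x_k=s_k$. If $F(x_k)=Jx_k+g_k$ for all $k$, then

$$F(x_{k+1})-F(x_k)=y_k,\qquad B_ks_k+F(x_k)=r_k,\qquad F(x_N)=f_N .$$

Thus $d_k$ measures nonlinearity and $\ell_k$ measures inexactness.

Fix a small constant $\kappa\le\min\{1/20,\,1/(2\gamma^2)\}$. A step with $s_k=\sigma_ku(\varphi_k)$ is *regular* if

$$|d_k|\le\kappa\hat\omega(|\sigma_k|)|\sigma_k|,\quad|\ell_k|\le\kappa\hat\theta(|\sigma_k|)|\sigma_k|,\quad|f_k+\sigma_kq|\le\kappa|\sigma_k|,\quad|f_{k+1}|\le\kappa|\sigma_k| .$$

A chain is *admissible* if steps $0,\dots,m-1$ are regular, and either $N=m$, or $N=m+1$ with $d_m=\ell_m=0$ and $|f_{m+1}|\le\kappa|\sigma_{m-1}|$.

**Lemma 3.1:** Let $\kappa$ be small enough. Take a sequence of admissible chains such that, for each chain, $32|\sigma_0|$ is less than the absolute value of every nonzero coordinate of the points of the earlier chains. Then there is a $C^1$ map

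$$F(x)=Jx+(G_1(\xi_1),G_2(\xi_2))^T,\qquad x=(\xi_1,\xi_2)^T,$$

with $F(0)=0$ and $\|F'(x)-J\|_F\le\omega(|x|)$, for which every chain is a run. At all points of the chains $F'(x_k)=J$. If $\omega$ is concave, then $\|F'(x)-F'(z)\|_F\le\omega(|x-z|)$ for all $x,z$.

**Proof:** Since $|q|\ge\sqrt2$, a regular step has $|f_k|\ge|\sigma_k|$. Hence consecutive regular steps satisfy $|\sigma_{k+1}|\le\kappa|\sigma_k|$. Summing in (3.1), for regular $k$ we get

$$|g_k|\le2\kappa\hat\omega(|\sigma_k|)|\sigma_k|,\qquad|r_k|\le2\kappa\hat\theta(|\sigma_k|)|\sigma_k|. \tag{3.2}$$

It follows that $|x_k+\sigma_ke|\le4\kappa|\sigma_k|$ and $|f_k+r_k|\ge|\sigma_k|$. Therefore

$$\frac{\|r_k\|}{\|f_k+r_k\|}\le\hat\theta(|\sigma_k|)\le\theta(\|f_k+r_k\|), \tag{3.3}$$

which will be (1.2). For $k\ge m$ we have $g_k=r_k=0$.

Let $\chi$ be smooth, equal to $1$ on $[\frac12,2]$, and supported in $[\frac14,4]$. Define

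$$G_i(\xi)=\sum(g_k)_i\,\chi(-\xi/\sigma_k),$$

summing over the regular steps of all chains. The supports are disjoint and accumulate only at $0$. For regular $k$, both coordinates of $-x_k/\sigma_k$ lie in $[0.8,1.2]$. For $k\ge m$ we have $|x_k|\le\kappa|\sigma_{m-1}|$, so the coordinates of $x_k$ lie outside all supports.

By (3.2), $|G_i(\xi)|\le C\kappa\omega(|\xi|)|\xi|$ and $|G_i'(\xi)|\le C\kappa\omega(|\xi|)$, where $C$ depends only on $\chi$. So $F$ is $C^1$, $F(x_k)=Jx_k+g_k$ and $F'(x_k)=J$. The bound on $F'-J$ holds for small $\kappa$.

Between $\xi$ and $\xi'$, the derivative of one summand changes by at most

$$C\kappa\,\omega(|\sigma_k|)\min\{1,|\xi-\xi'|/|\sigma_k|\}.$$

For concave $\omega$ this is at most $C\kappa\omega(|\xi-\xi'|)$. At most two summands contribute, which proves the last assertion.

Q.E.D.

We now specify three spaces $\mathbf A$, each with a matrix $J$ and a vector $b$.

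| Case | $\mathbf A$ | $J$ | $b$ |
|---|---|---|---|
| G | all matrices | $I$ | $e$ |
| U | upper triangular matrices | $I$ | $(1,0)^T$ |
| S | symmetric matrices | $\operatorname{diag}(1,2)$ | $p$ |

Put $Z=bp^T$. Given $B\in\mathbf A$ and $s=\sigma u(\varphi)$, we describe $y$ by the vector $v$ for which $y=Bs+\sigma v$. Then

$$B_+=B+K(\varphi)v,\qquad d=\sigma\big((B-J)u(\varphi)+v\big),\qquad\ell=\sigma v-f_+ , \tag{3.4}$$

where $K(\varphi)v$ is the matrix of least norm in $\mathbf A$ that maps $u=u(\varphi)$ to $v$. In case G it is $vu^T/|u|^2$. In case U it has the same first row, and its second row is $(0,v_2/(1-\varphi))$. In case S it is

$$\frac{vu^T+uv^T}{|u|^2}-\frac{(u^Tv)\,uu^T}{|u|^4}.$$

Let $P_\varphi$ be the orthogonal projection onto $\{M\in\mathbf A:Mu(\varphi)=0\}$. Then $P_0K(0)=0$. Differentiating the three formulas gives

$$P_0K'(0)v=\tfrac12vp^T,\qquad\tfrac12v_1bp^T,\qquad\tfrac12(p^Tv)\,pp^T \tag{3.5}$$

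in cases G, U and S respectively. In each case $P_0K'(0)q=\pm\frac12Z$.

Call $(B,\sigma e)$ a *rest state* if $Be=q$. We use two elementary moves, both with $\ell=0$.

*Steering.* Given $|\varphi'|\le\frac12$ and a small $\tau>0$, the linear equation

$$v=\tau\big(B+K(\varphi)v\big)u(\varphi')$$

has a unique solution $v=\tau Bu(\varphi')+O(\tau^2)$, which is continuous in $\varphi'$. The next step is $s_+=-\tau\sigma u(\varphi')$.

*Idling.* From a rest state take $v=\eta q$, and then $v=-\eta q$, with $\eta>0$. Both steps are along $e$, and they end in the rest state $(B,-\sigma\eta^2e/(1+\eta))$. The first has $d=\sigma\eta q$ and the second has $d=0$. Both are regular if $3\eta\le\kappa\hat\omega(|\sigma|)$.

The next lemma is the main step. Its cycles resemble the commutator motions of control theory, in which first order effects cancel and a second order effect remains.

**Lemma 3.2:** Let $\mathcal B\subset\mathbf A$ be a compact set of nonsingular matrices. Let $(B,\sigma e)$ be a rest state and $\beta$ a real number such that the segment from $B$ to $B+\beta Z$ lies in the interior of $\mathcal B$ relative to $\mathbf A$. For every $\zeta>0$, finitely many regular steps, with all matrices in $\mathcal B$, lead to a rest state whose matrix is within $\zeta$ of $B+\beta Z$. If (1.5) fails, all these steps have $\ell_k=0$.

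**Proof:** The $O$-terms are uniform on $\mathcal B$. An initial idle move makes $|\sigma|$ as small as we wish. We construct cycles of regular steps that join rest states and change the matrix by

$$\pm\tfrac12h^2Z+O(h^3), \tag{3.6}$$

with a sign of our choice. Their parameters will satisfy $h\le\hat\omega(|\sigma|)$, and $\sum h^2=\infty$ if the construction is continued indefinitely within $\mathcal B$.

This suffices. Choose the sign of $\beta$, and stop when $\frac12\sum h^2$ first reaches $|\beta|$. By induction, every matrix stays within $O(\max h)$ of the segment, and hence in $\mathcal B$. The last is within $O(\max h)$ of $B+\beta Z$.

*Case 1: (1.5) fails.* Start from a rest state $(B_0,\sigma_0e)$, numbering the steps locally. Take the following five steps, each with $\ell=0$.

1. Steer to $\varphi_1=\pm h$ with $\tau=h$. Then $v_0=hq+O(h^2)$.

2. Steer to $\varphi_2=0$ with $\tau=h$. Then $v_1=hq+O(h^2)$, $\sigma_2=h^2\sigma_0$, and $B_2e=(1+2h)q+O(h^2)$.

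3. Let $q^\perp$ be a unit normal to $q$, let $|t|\le h^2$, and take
$$v_2=q+tq^\perp-B_2e=-2hq+O(h^2).$$
Then $B_3e=q+tq^\perp$, so $s_3=-\sigma_2B_3^{-1}v_2=\sigma_2(2he+O(h^2))$. Hence $\sigma_3=2h\sigma_2(1+O(h))$ and $\varphi_3=O(h)$, both continuous in $t$.

4. Take $v_3=h^2q$. Then $B_4e=(1+h^2)q+tq^\perp+O(h^3)$. The component along $q^\perp$ has opposite signs at $t=\pm h^2$, so we can fix $t$ to make it zero. Now $B_4e=(1+\lambda)q$ with $\lambda=h^2+O(h^3)$, and $s_4=-\sigma_3h^2e/(1+\lambda)$.

5. Take $v_4=-\lambda q$. Then $B_5e=q$ and $s_5=\lambda\sigma_4e$.

We have reached a rest state with $|\sigma_5|=2h^7|\sigma_0|(1+O(h))\ge h^7|\sigma_0|$. Since $(B_5-B_0)e=0$ and $P_0K(0)=0$,

$$B_5-B_0=P_0K(\varphi_1)v_1+P_0K(\varphi_3)v_3=\varphi_1h\,P_0K'(0)q+O(h^3).$$

This is (3.6). By (3.4), the vectors $d_i$, $f_i+\sigma_iq$ and $f_{i+1}$ are $O(h|\sigma_i|)$ in each of the five steps.

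At the $j$th rest state, let $\delta_j=|\sigma|$ and $h_j=c\,\hat\omega(\delta_j)$, where $c$ is a small constant. If $\hat\omega(h_j^7\delta_j)\ge\frac12\hat\omega(\delta_j)$, perform the cycle with $h=h_j$. Its steps are regular when $c$ is small. Otherwise idle, choosing $\eta\le h_j$ so that $\delta_{j+1}=h_j^7\delta_j$. In both cases $h_j^7\delta_j\le\delta_{j+1}\le\kappa\delta_j$, and so

$$\int_{\delta_{j+1}}^{\delta_j}\frac{\hat\omega^2}{\log(1/\hat\omega)}\frac{d\delta}\delta\le\hat\omega(\delta_j)^2\,\frac{7\log(1/h_j)}{\log(1/\hat\omega(\delta_j))}\le C(c)\,h_j^2 .$$

Thus $\sum h_j^2=\infty$. Each idle move at least halves $h_j$, so the idle moves contribute a finite sum. The sum over the cycles therefore diverges.

*Case 2: (1.5) holds.* The integral $\mathcal I$ must then diverge on the set where $\theta>\omega$. Hence $\hat\theta>0$ everywhere and, with $\nu=\min\{\hat\omega,\hat\theta\}$,

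$$\int_0^1\frac{\nu^2}{\log(1/\hat\theta)}\frac{d\delta}\delta=\infty. \tag{3.7}$$

Prescribe $\sigma_{k+1}=c\,\hat\theta(|\sigma_k|)\sigma_k$. From a rest state with index $k$, put $h=c\,\nu(|\sigma_{k+2}|)$ and take three steps with

$$(\varphi,v)=(0,0),\qquad(\pm h,\,hq),\qquad(0,\,q-B_{k+2}e). \tag{3.8}$$

With $\varphi_{k+3}=0$ we are again at rest, and $B_{k+3}-B_k=P_0K(\pm h)(hq)$ has the form (3.6).

In these steps $v_i=O(h)$. So $d_i$ and $f_i+\sigma_iq$ are $O(h|\sigma_i|)$, while $f_{i+1}$ and $\ell_i$ are $O(c\,\hat\theta(|\sigma_i|)|\sigma_i|)$. The steps are regular for small $c$.

Since $\hat\theta\le\bar\theta<1$, the part of (3.7) between $|\sigma_{k+1}|$ and $|\sigma_k|$ is at most $C(c,\bar\theta)\,\nu(|\sigma_k|)^2$. Hence $\sum_k\nu(|\sigma_k|)^2=\infty$. The terms are nonincreasing, so the sum over every third index also diverges.

Q.E.D.

## 4. Characterization of Local Convergence

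A *pattern space* is the space of all matrices, or of all symmetric matrices, that vanish outside a given set of positions containing the diagonal. It is *nondiagonal* if it contains a nondiagonal matrix. For such spaces, failure already occurs on uncoupled monotone scalar equations.

**Theorem 4.1:** Let $\mathbf A$ be a nondiagonal pattern space, let the update use the Frobenius norm, and suppose that (1.4) fails. There is a $C^1$ map $F(x)=(F_1(\xi_1),\dots,F_n(\xi_n))^T$ with

$$F(0)=0,\qquad\tfrac12\le F_i'\le\tfrac52,\qquad\|F'(x)-F'(0)\|_F\le\omega(|x|),$$

that has the following property. For every $j\ge1$ there are two runs with $|x_0|\le1/j$ and $B_0=F'(x_0)=F'(0)$ such that

(a) in the first, some $B_k$ is singular and $B_ks=-F(x_k)$ has no solution;

(b) in the second, some iterate has $|x_k|\ge j$, and all preceding matrices are nonsingular.

If (1.5) fails, these runs are exact. If $\omega$ is concave, then $\|F'(x)-F'(z)\|_F\le\omega(|x-z|)$ for all $x,z$.

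**Proof:** Renumber the variables so that position $(1,2)$ is available, and put $F_i(\xi_i)=\xi_i$ for $i\ge3$. Suppose that $s$ and $v$ are supported on the first two coordinates, and that $M\in\mathbf A$ satisfies $Ms=v$. The leading $2\times2$ block of $M$, padded with zeros, has the same properties and no larger norm. So the updates change only this block, and it suffices to treat cases G, U and S.

Let $w=p-\varphi e$, which is orthogonal to $u(\varphi)$. Then $P_\varphi Z=bw^T/(1+\varphi^2)$ in cases G and U, and $P_\varphi Z=ww^T/(1+\varphi^2)^2$ in case S. These matrices have rank one, so

$$\det(J-\alpha P_\varphi Z)=\det J\,\big(1-\alpha T(\varphi)\big),$$

where $T(\varphi)=\operatorname{tr}(J^{-1}P_\varphi Z)$ equals

$$\frac{-2\varphi}{1+\varphi^2},\qquad\frac{1-\varphi}{1+\varphi^2},\qquad\frac{3-2\varphi+3\varphi^2}{2(1+\varphi^2)^2}$$

in the three cases. Always $T(0)\ge0$ and $T'(0)<0$. Choose $\bar\varphi\in(-\frac14,0)$ with $T$ strictly decreasing on $[2\bar\varphi,0]$, and put

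$$a=1/T(\bar\varphi),\qquad\Phi=[2\bar\varphi,\bar\varphi/2],$$

$$\mathcal B=\{B\in\mathbf A:\ \|B-J\|_F\le4a,\ \ \det B\ge\tfrac12\det(J-aZ)\}.$$

We have $\det(J-aZ)>0$ and $\|Z\|_F\le2$, so the segment from $J$ to $J-aZ$ is interior to $\mathcal B$. Also $Zu(\varphi)=2\varphi b$, which is linearly independent of $Ju(\varphi)$ for $\varphi\in\Phi$.

Choose $\zeta\in(0,a/2]$ so small that all matrices of $\mathbf A$ within $2\zeta$ of the segment are interior to $\mathcal B$, and every $B\in\mathbf A$ within $2\zeta$ of $J-aZ$ satisfies:

(i) $\det(J+P_\varphi(B-J))$ is positive at $\varphi=\bar\varphi/2$ and negative at $\varphi=2\bar\varphi$;

(ii) $(B-J)u(\varphi)$ and $Ju(\varphi)$ are linearly independent for all $\varphi\in\Phi$.

Start from the rest state $(J,\sigma_0e)$ with any $\sigma_0\ne0$. By Lemma 3.2 we reach a rest state, with index $m-1$ say, whose matrix is within $\zeta$ of $J-aZ$. Steer to $\varphi\in\Phi$ with a small $\tau$ independent of $\varphi$. Then take $y_m=Js_m$ and $f_{m+1}=f_m+y_m$. For small $\tau$ the chain is admissible, $B_m$ is within $2\zeta$ of $J-aZ$, and

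$$B_{m+1}=J+P_\varphi(B_m-J),\qquad f_{m+1}=-(B_m-J)s_m .$$

Both depend continuously on $\varphi$.

By (i), $\det B_{m+1}$ has a largest zero $\varphi_*$ in the interior of $\Phi$. At $\varphi_*$ the range of $B_{m+1}$ is spanned by $B_{m+1}s_m=Js_m$. By (ii), this range does not contain $f_{m+1}$. This gives a chain for (a).

As $\varphi\downarrow\varphi_*$, the matrix $B_{m+1}$ is nonsingular and

$$|B_{m+1}^{-1}f_{m+1}|\to\infty, \tag{4.1}$$

because a bounded subsequence would yield a solution of the limiting system. For $\varphi$ close to $\varphi_*$, one further exact step therefore gives (b).

Choose two such chains for each $j$, with $|\sigma_0|\le1/(2j)$ and with the values $|\sigma_0|$ decreasing fast enough. Lemma 3.1 supplies $F$.

Q.E.D.

**Corollary 4.2:** Consider the Frobenius norm update on a pattern space $\mathbf A$. If $\mathbf A$ is nondiagonal, the following are equivalent:

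1. Condition (1.4) holds.
2. The conclusions of Theorem 2.3 hold for every $F$ satisfying A.1–A.4.
3. For every such $F$, runs starting close enough to $(x^*,J)$ never meet a singular matrix.
4. For every such $F$, the iterates of runs starting close enough to $(x^*,J)$ are uniformly bounded.

If $\mathbf A$ is the space of diagonal matrices, then for every $\omega$ the method is locally Q-linearly convergent in $\|\cdot\|_*$, and Q-superlinearly convergent when $\theta_k\to0$.

**Proof:** The equivalences follow from Theorems 2.3 and 4.1.

In the diagonal case, an update replaces the $i$th diagonal entry by $(J_k)_{ii}$ if $(s_k)_i\ne0$, and keeps it otherwise. Induction with (2.1) gives $\|E_k\|_F\le\|E_0\|_F+\sqrt n\,L\omega(\delta_0)$ and linear convergence. For each $i$, either $(s_k)_i=0$ eventually, or $(B_k)_{ii}\to J_{ii}$. Hence $|E_ks_k|/|s_k|\to0$, and (2.1) gives the superlinear rate.

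Q.E.D.

## 5. Applications: Broyden's Method

Theorem 4.1 leaves open whether a run that escapes must later return and converge. For Broyden's method it need not.

**Theorem 5.1:** Let $n\ge2$ and suppose that (1.4) fails. There is a $C^1$ diffeomorphism $F$ of $\mathbf R^n$ with $F(0)=0$ and $\|F'(x)-I\|_F\le\omega(|x|)$, and an infinite run of Broyden's method with nonsingular matrices, such that

$$\liminf_{k\to\infty}\big(|x_k|+\|B_k-I\|_F\big)=0,\qquad\limsup_{k\to\infty}|x_k|=\infty .$$

If (1.5) fails, the run is exact. If $\theta(0+)=0$, then $\theta_k\to0$.

**Proof:** It suffices to treat case G. We build an infinite chain in stages, with infinite sums in (3.1). Broyden's update and the set $\mathcal B$ are invariant under rotations, so the preceding constructions apply to any rotated pair $(e,p)$.

Stage $j$ starts from a rest state with matrix $I-\alpha ep^T$, where $\|\alpha ep^T\|_F\le3a$. In the first stage $\alpha=0$. Two applications of Lemma 3.2 bring the matrix within $\min\{1/j,\zeta/2\}$ of $I$, and then within $\zeta$ of $I-aZ$. Take steps $m-1$ and $m$ as in Theorem 4.1, with $\varphi$ slightly greater than $\varphi_*$. Continue with $y_k=s_k$ and $\ell_k=0$. Each such update projects $B_k-I$ orthogonally, so its norm remains at most $3a$.

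We claim that a new rest state occurs at an index $m'\in\{m+2,m+3\}$. Write $B_{m+1}=I+zw^T$. Then

$$f_{m+2}=f_{m+1}+s_{m+1}=-(w^Ts_{m+1})\,z .$$

By (4.1), as $\varphi\downarrow\varphi_*$ we have $|f_{m+2}|\to\infty$, and the angle between $s_{m+1}$ and the line $\mathbf Rz$ tends to zero. Now $B_{m+2}=I+zw_1^T$ with $w_1\perp s_{m+1}$, so we may assume $|w_1^Tz|\le\frac12$. Then $B_{m+2}$ is nonsingular, and $s_{m+2}=-f_{m+2}/(1+w_1^Tz)$ is parallel to $z$.

If $w_1^Tz=0$, put $m'=m+2$. Otherwise put $m'=m+3$. In that case $B_{m+3}=I+zw_2^T$ with $w_2\perp z$, and

$$-s_{m+3}=f_{m+3}=-(w_1^Ts_{m+2})\,z=\frac{w_1^Tf_{m+1}}{1+w_1^Tz}\,z\ne0 .$$

Either way, $(B_{m'},s_{m'})$ is a rest state of the required form, for a rotated pair with $e$ parallel to $z$. An idle move with parameter $\eta$, chosen below, ends the stage.

Call $m,\dots,m'$ the exceptional indices. Their vectors $f_k$ are nonzero, and all except $f_{m+2}$ are $O(\tau|\sigma_{m-1}|)$. Choose $\tau$, and then $\varphi$, so that the small ones have norm less than $|\sigma_{m-1}|/4$ and $|f_{m+2}|>R_j$. Here $R_j>\max\{j,4|\sigma_0|\}$ lies beyond the supports of the functions $\psi_i$ of the earlier stages. Let $\psi_j$ be smooth, equal to $1$ near each exceptional $|f_k|$, and compactly supported in $(0,|\sigma_{m-1}|/4)\cup(R_j,\infty)$.

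Next choose $\delta'\in(0,\kappa|\sigma_{m-1}|]$ so small that:

- $\psi_j=0$ on $[0,4\delta']$;
- $\psi_j=1$ within distance $\delta'$ of each exceptional $|f_k|$;
- $\delta'|\psi_j'(\xi)|\le\omega(\xi)$ for all $\xi>0$.

Finally, choose $\eta$ so small that $|d_{m'}|\le\kappa\hat\omega(\delta')\delta'$, step $m'+1$ is regular, and $|\sigma_{m'+1}|\le\kappa\delta'$.

In the sums (3.1), the exceptional steps of the stage now act as one regular step with $|\sigma|=\delta'$. So the sums converge, and (3.2) and (3.3) hold for all regular steps. They also hold for exceptional steps, with $\delta'$ in place of $|\sigma_k|$. Moreover $g_m=\dots=g_{m'}$, and $|x_k-f_k|\le\delta'$ for exceptional $k$. Writing $m_j$ for the index $m$ of stage $j$, define

$$F(x)=x+\sum_{k\ \mathrm{regular}}g_k\,\chi(|x|/|\sigma_k|)+\sum_jg_{m_j}\psi_j(|x|),$$

where the first sum omits the exceptional indices.

The supports are disjoint, and locally finite away from $0$. For $k$ in the first sum, $|x_k|/|\sigma_k|\in[1.2,1.7]$. As in Lemma 3.1, $F$ is $C^1$, $F(x_k)=x_k+g_k$ for all $k$, and $\|F'(x)-I\|_F\le\omega(|x|)\le\frac12$. Thus $F$ is a diffeomorphism and the chain is a run.

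The two limits hold by construction. The assertions about residuals follow from Lemma 3.2 and (3.3).

Q.E.D.

The tails of this run are divergent runs whose starting data come arbitrarily close to $(x^*,F'(x^*))$.

For two examples, let $\Lambda=\log(1/\delta)$ with $\delta$ small. If $\omega=\Lambda^{-\alpha}$, then (1.4) holds exactly when $\alpha>\frac12$, for every forcing function. The Dini condition requires $\alpha>1$.

If $\omega=(\Lambda\log\Lambda)^{-1/2}$, then (1.5) holds, but (1.4) fails for $\theta=1/\log\Lambda$. On the resulting map, Broyden's method with exact steps is locally Q-superlinearly convergent. On the same map it has unbounded inexact runs, starting arbitrarily close to the solution and its Jacobian, whose relative residuals tend to zero. By [6], this cannot happen for the inexact Newton method with relative residuals at most $\bar\theta$.

The common choice $\theta(\delta)=O(\delta^c)$, $c>0$, is always as safe as exact solution. The set where $\theta>\omega$ then contributes a finite amount to $\mathcal I$, so (1.4) and (1.5) are equivalent.

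## 6. Applications: Iteratively Rescaled Updates

Theorem 2.3 covers both rescaled updates of [8]. For one of them we show that (1.4) remains necessary when the forcing function dominates $\omega$.

**Theorem 6.1:** Let $\mathbf A$ be a nondiagonal pattern space of symmetric matrices, and let the update use the weight $W_k=F'(x_{k+1})$. Suppose that $\theta\ge\omega$ near $0$ and that (1.4) fails. Then there is a separable, strongly convex $C^2$ function whose gradient $F$ satisfies A.1–A.4 with $x^*=0$ and $J=I$, and has the following property. For every $j\ge1$, some run with $|x_0|\le1/j$ and $B_0=I$ has an iterate with $|x_k|\ge j$.

**Proof:** The map of Lemma 3.1 is a separable gradient, and with $J=I$ it has $F'(x_k)=I$ at every point of a chain. The rescaled update then coincides with the Frobenius norm update. As in Theorem 4.1, it suffices to construct admissible chains for symmetric $2\times2$ matrices, now with $J=I$ and $q=e$.

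The hypotheses give (3.7). Use the cycles (3.8), with the middle step replaced by $(\varphi,v)=(-h,hp)$. The estimates for these cycles use only boundedness of the matrices. The matrix of a rest state has the form $I-\alpha pp^T$, and by (3.5) each cycle increases $\alpha$ by $h^2+O(h^3)$.

Starting from $\alpha=0$, stop at the first rest state with $\alpha>\frac12$, and call its index $m-1$. Now multiply every $h$ by a common factor in $[0,1]$, keeping the $\sigma_k$ fixed. The steps remain regular, and by continuity we can obtain any final value $\alpha\in[0,\frac12]$.

Take one more step along $e$, with $v=\eta p$ and $f_m=\sigma_{m-1}\eta p$. It is regular for a small $\eta>0$ independent of $\alpha$. In the orthonormal basis $(e,p)/\sqrt2$,

$$B_m=\begin{pmatrix}1&\eta\\ \eta&1-2\alpha\end{pmatrix},$$

and $f_m$ is a fixed nonzero multiple of $(0,1)^T$. Hence $|B_m^{-1}f_m|\to\infty$ as $\alpha\uparrow(1-\eta^2)/2$, so the next exact step can be made arbitrarily long. Choose one such chain for each $j$, with $|\sigma_0|$ decreasing fast enough, and apply Lemma 3.1.

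Q.E.D.

For a constant positive bound on the relative residuals, which is the setting of [8], the Dini hypothesis in Theorems 4.4 and 5.6 of that paper can therefore be replaced by the square-Dini condition, and by no weaker condition on $\omega$ alone. For the rescaled updates, no necessity is claimed for the weight $W_k=J_k$, or for forcing functions that do not dominate $\omega$.

## References

[1] N. T. An, Secant acceleration of DC iterations, arXiv:2612.00895 (2026).

[2] C. G. Broyden, A class of methods for solving nonlinear simultaneous equations, *Math. Comp.*, 19 (1965) 577–593.

[3] C. G. Broyden, J. E. Dennis Jr. and J. J. Moré, On the local and superlinear convergence of quasi-Newton methods, *J. Inst. Math. Appl.*, 12 (1973) 223–245.

[4] R. H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. Numer. Anal.*, 26 (1989) 727–739.

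[5] Y.-H. Dai, Convergence properties of the BFGS algorithm, *SIAM J. Optim.*, 13 (2002) 693–701.

[6] R. S. Dembo, S. C. Eisenstat and T. Steihaug, Inexact Newton methods, *SIAM J. Numer. Anal.*, 19 (1982) 400–408.

[7] J. E. Dennis Jr. and H. F. Walker, Convergence theorems for least-change secant update methods, *SIAM J. Numer. Anal.*, 18 (1981) 949–987.

[8] S. C. Eisenstat and T. Steihaug, *Local Analysis of Inexact Quasi-Newton Methods*, MASC TR 82-7, Rice University, 1982.

[9] B. Liu, C. Li and Z. Wen, The minimum Q-order of BFGS with exact line search is one, arXiv:2609.00596 (2026).

[10] B. Liu, Z. Wang, Z. Wen, L. Zhang and Y. Yuan, On the nonconvergence of the DFP method, arXiv:2608.21708 (2026).

[11] M. J. D. Powell, A new algorithm for unconstrained optimization, in *Nonlinear Programming* (J. B. Rosen, O. L. Mangasarian and K. Ritter, eds.), Academic Press, New York, 1970, 31–65.

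[12] L. K. Schubert, Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian, *Math. Comp.*, 24 (1970) 27–30.

[13] Ph. L. Toint, On sparse and symmetric matrix updating subject to a linear equation, *Math. Comp.*, 31 (1977) 954–961.
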